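# On the size of the simplex dilation factor in two-stage adaptive optimization: a sharp quadratic bound

Claude

*Autonomous unpublished manuscript*

**Abstract** Bertsimas and Bidkhori bound the suboptimality of affine policies in two-stage adaptive optimization using the simplex dilation factor $\lambda$ of the uncertainty set, measured about its point of symmetry. They state that $\lambda\le m+2$ in dimension $m$. We show that this estimate fails for every $m\ge 8$, and that the largest value of $\lambda$ is $(1/8+o(1))m^2$. More precisely, among convex bodies of symmetry $1/\sigma$ the largest value is $\frac12(1+\sigma)(m-\sigma+o(m))$, uniformly in $\sigma\in[1,m]$. In particular, $\lambda=(1+o(1))m$ for all centrally symmetric bodies. The lower bound comes from explicit down-monotone polytopes. The upper bound combines a determinant-increasing flow with a Borsuk–Ulam theorem. As a consequence, the guarantee of Bertsimas and Bidkhori can exceed $m-3\sqrt m$ on sets for which affine policies are optimal.

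**Keywords** Robust optimization, Affine policies, Minkowski symmetry, Approximation by simplices

## 1 Introduction

Let $\mathcal U\subset\mathbb R^m_+$ be a convex body, that is, a compact convex set with nonempty interior. The two-stage adaptive problem with uncertainty set $\mathcal U$ is

$$
\begin{aligned}
z_{Adapt}(\mathcal U)=\min\ & c^Tx+\max_{b\in\mathcal U}d^Ty(b)\\
& Ax+By(b)\ge b,\quad x\ge0,\quad y(b)\ge 0,\qquad\forall b\in\mathcal U,
\end{aligned}\tag{1}
$$

where $c,d\ge0$ and the problem is assumed feasible. We write $z_{Aff}(\mathcal U)$ for the optimal value when $y(b)$ must be affine in $b$, and $z_{Rob}(\mathcal U)$ when it must be constant.

**Affine Policies.** Ben-Tal et al. (2004) introduced affine policies into robust optimization. Bertsimas and Goyal (2012) prove that they are optimal when $\mathcal U$ is a simplex and lose a factor $O(\sqrt m)$ when $A\ge0$. El Housni and Goyal (2017) give instances with a loss of $\Omega(\sqrt m)$. Ben-Tal et al. (2020) obtain piecewise affine policies from simplices that dominate $\mathcal U$.

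**Geometric Bounds.** Let $s$ be the symmetry of $\mathcal U$, let $\sigma=1/s$, and let $\rho\le1$ be the translation factor. Bertsimas et al. (2011) show that $z_{Rob}\le(1+\rho\sigma)z_{Adapt}$. Bertsimas and Bidkhori (2015) define the *simplex dilation factor* $\lambda$ as the least number for which some simplex $S$ satisfies

$$S\subset\mathcal U\subset b_0+\lambda(S-b_0),\tag{2}$$

where $b_0$ is the point of symmetry of $\mathcal U$. They prove

$$z_{Aff}(\mathcal U)\le\beta(\mathcal U)\,z_{Adapt}(\mathcal U),\qquad \beta(\mathcal U):=\frac{\lambda(1+\rho\sigma)}{\lambda+\rho\sigma}.\tag{3}$$

The gain of (3) over the robust bound is governed by the size of $\lambda$. Their Theorem 1 deduces $\lambda\le m+2$ from a result of Lagarias and Ziegler (1991). That result dilates a simplex about its own centroid, whereas (2) requires the center $b_0$. We show that the change of center can cost a factor of order $m$. Inequality (3) itself is not affected.

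**Simplices in Convex Bodies.** When the center of dilation is free, (2) defines the Banach–Mazur distance to the simplex. Lassak and Szarek (2026) survey this distance and its variants with prescribed centroids. Bakaev and Yehudayoff (2026) and Brandenberg et al. (2026) estimate it when $\sigma$ is close to $m$. For ellipsoids in place of simplices, Xiong and Freund (2026) determine the dependence of the rounding factor on the symmetry up to a constant. For the center $b_0$, the best earlier bound that we know is $\lambda\le(1+\sigma)(m+2)$, which we derive from the Lagarias–Ziegler theorem in Section 2.2.

Our main result determines the extremal size of $\lambda$. Let $\Lambda(m,\sigma)$ be the supremum of $\lambda$ over convex bodies in $\mathbb R^m$ of symmetry $1/\sigma$. For all sufficiently large $m$ and all $\sigma\in[1,m]$, we prove

$$1+\tfrac12(1+\sigma)\bigl(m-\lceil\sigma\rceil\bigr)\ \le\ \Lambda(m,\sigma)\ \le\ \tfrac12(1+\sigma)\bigl(m-\sigma+\varepsilon_m m\bigr),\tag{4}$$

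where $\varepsilon_m=O(\sqrt{\ln\ln m/\ln m})$. The lower bound holds for every $m\ge2$. The two sides are asymptotically equal whenever $\sigma/m$ is bounded away from $1$. Maximizing over $\sigma$ gives $(1/8+o(1))m^2$. Taking $\sigma=1$ shows that the estimate of Bertsimas and Bidkhori is asymptotically correct for centrally symmetric sets.

Most of the work is in the upper bound. It requires a nearly Auerbach basis in which both the vectors and the functionals have small sums. Maximizing a determinant does not provide one, so we use topology. Weber and Wojciechowski (2017) used the topology of flag manifolds to count Auerbach bases. We use it to select a trajectory of an ascent flow.

Section 2 fixes the definitions and proves the lower bound, and Section 3 proves the upper bound. Section 4 draws the consequences for (3). Section 5 shows that the lower bound applies to all affine policies, including those that do not come from a simplex.

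## 2 Geometric Properties of Convex Sets

Throughout, $e$ is the vector of ones, $e_i$ is a unit vector, and $|\cdot|$ applied to a vector is the Euclidean norm.

### 2.1 The Symmetry and the Translation Factor

For $b\in\mathcal U$, let

$$\mathbf{sym}(b,\mathcal U):=\max\{\alpha\ge0:\ b+\alpha(b-\mathcal U)\subset\mathcal U\}.$$

The symmetry $s$ is the maximum of this function, and a maximizer $b_0$ is a *point of symmetry*. The number $\sigma=1/s$ lies in $[1,m]$ and equals $m$ for a simplex (see Belloni and Freund (2008)). Substituting $\theta=1/\alpha$ and $z=(1+\theta)b$ gives

$$\sigma=\min\{\theta>0:\ z-\mathcal U\subset\theta\,\mathcal U\text{ for some }z\in\mathbb R^m\}.\tag{5}$$

For $\mathcal U\subset\mathbb R^m_+$, the translation factor $\rho$ is the least $\alpha\ge0$ with $\mathcal U-(1-\alpha)b_0\subset\mathbb R^m_+$.

The point $b_0$ need not be unique. Our upper bound holds for every choice, and in our examples there is only one.

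### 2.2 The Simplex Dilation Factor

The following lemma reduces upper bounds on $\lambda$ to finding a circumscribed simplex that is small relative to the difference body.

**Lemma 1** *If a simplex $\Sigma\supset\mathcal U$ satisfies $\Sigma-b_0\subset\mu(\mathcal U-\mathcal U)$, then $\lambda\le(1+\sigma)\mu$.*

**Proof** Translate so that $b_0=0$. Then $-\mathcal U\subset\sigma\mathcal U$, so $\mathcal U-\mathcal U\subset(1+\sigma)\mathcal U$. Take $S=\Sigma/((1+\sigma)\mu)$ in (2). ∎

Lagarias and Ziegler (1991) show that a maximum volume simplex $S\subset\mathcal U$ with centroid $g$ satisfies $\mathcal U\subset g+(m+2)(S-g)$. If $v$ is a vertex of $S$, the corresponding outer vertex differs from $b_0$ by $(v-b_0)+(m+1)(v-g)$. Lemma 1 therefore gives

$$\lambda\le(1+\sigma)(m+2).\tag{6}$$

In the other direction, (2) with $b_0=0$ gives $-sS\subset\lambda S$. Since a simplex has symmetry $1/m$, we always have $\lambda\ge ms$.

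### 2.3 Sets with a Large Simplex Dilation Factor

Fix $m\ge2$ and $\sigma\in[1,m]$, and put $k=\lceil\sigma\rceil-1$ and $n=m-k$. Let $a=(\sigma-k,1,\dots,1)\in(0,1]^k$, so that $e^Ta=\sigma-1$. When $k=0$, this vector is empty. Define

$$\mathcal V_\sigma:=\{(t,u)\in\mathbb R^k_+\times\mathbb R^n_+:\ e^Tt\le1,\ \ a^Tt+u_j\le1,\ j=1,\dots,n\}.$$

This is a down-monotone intersection of budget constraints. For integer $\sigma$, it is the convex hull of $k$ unit vectors and an $n$-dimensional unit cube. Write $\ell(t):=1-a^Tt$.

**Lemma 2** *The set $\mathcal V_\sigma$ has symmetry $1/\sigma$ and translation factor $1$. Its only point of symmetry is $b_0=e/(1+\sigma)$.*

**Proof** The set is defined by nonnegativity of the affine functions

$$1-e^Tt,\qquad t_i,\qquad u_j,\qquad \ell(t)-u_j.\tag{7}$$

Each has maximum $1$ on $\mathcal V_\sigma$. Hence $\mathbf{sym}(b,\mathcal V_\sigma)\ge\alpha$ if and only if each is at least $\alpha/(1+\alpha)$ at $b$. In that case, for every $j$,

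$$1=a^Tt+u_j+(\ell(t)-u_j)\ge(1+\sigma)\frac{\alpha}{1+\alpha}.$$

Thus $\alpha\le1/\sigma$, and equality forces $b=e/(1+\sigma)$. At this point all the functions (7) are at least $1/(1+\sigma)$, because $k\le\sigma$. Finally, $\rho=1$ because $0\in\mathcal V_\sigma$ and $b_0>0$. ∎

The next lemma is a trace comparison, a standard device for bounding dilation constants from below.

**Lemma 3** *Let $b^1,\dots,b^N\in\mathcal V_\sigma$, and let $y_1,\dots,y_N$ be affine functions that are nonnegative on $\mathcal V_\sigma$. Suppose that, for some $\gamma>0$ and all $b\in\mathcal V_\sigma$,*

$$\sum_iy_i(b)=1,\qquad\sum_iy_i(b)\,b^i=b_0+\gamma(b-b_0).$$

*Then $1/\gamma\ge1+\frac12(1+\sigma)(m-\lceil\sigma\rceil)$.*

**Proof** Write $b^i=(t^i,u^i)$ and $\ell_i=\ell(t^i)$. The face $t=0$ of $\mathcal V_\sigma$ is the cube $[0,1]^n$. On this face write

$$y_i(0,u)=\alpha_i+\delta_i^T(u-e/2).$$

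Nonnegativity gives $\|\delta_i\|_1\le2\alpha_i$. Since $0\le u^i_j\le\ell_i$ for all $j$, it follows that

$$\delta_i^T(u^i-\ell_ie/2)\le\alpha_i\ell_i.\tag{8}$$

By hypothesis, every affine function $\phi$ satisfies

$$\sum_iy_i(b)\phi(b^i)=(1-\gamma)\phi(b_0)+\gamma\phi(b).$$

Taking $\phi=\ell$ and $b=(0,e/2)$ gives

$$\sum_i\alpha_i\ell_i=\frac{2(1-\gamma)}{1+\sigma}+\gamma.$$

Next take $\phi=u_j-\ell/2$, which vanishes at $b_0$, and $b=(0,u)$. Comparing the coefficients of $u_j$ gives

$$\sum_i\delta_{ij}(u^i_j-\ell_i/2)=\gamma.$$

Summing (8) over $i$ therefore yields $n\gamma\le2(1-\gamma)/(1+\sigma)+\gamma$. This is the claim, since $n-1=m-\lceil\sigma\rceil$. ∎

**Theorem 1** *For all $m\ge2$ and $\sigma\in[1,m]$,*

$$\lambda(\mathcal V_\sigma)\ge1+\tfrac12(1+\sigma)(m-\lceil\sigma\rceil).$$

**Proof** Let $S$ satisfy (2). Apply Lemma 3 with $\gamma=1/\lambda$, taking the $b^i$ to be the vertices of $S$ and the $y_i$ to be the barycentric coordinates of $b_0+\lambda(S-b_0)$. ∎

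For $m\ge3$, the choice $\sigma=\lfloor(m-1)/2\rfloor$ gives $\lambda\ge1+\frac12\lfloor(m+1)^2/4\rfloor$. This exceeds $m+2$ for all $m\ge8$. For example,

$$\{b\in\mathbb R^8_+:\ b_1+b_2+b_j\le1,\ j=3,\dots,8\}$$

has $\lambda\ge11$.

## 3 On the Size of the Simplex Dilation Factor

We now prove the matching upper bound. The circumscribed simplex will be built from two groups of functionals. About $\sigma$ of them certify the asymmetry of the set and contribute $o(m)$ in total to the number $\mu$ of Lemma 1. Each of the others contributes about $1/2$.

We need two results from the literature. In the first, $\zeta$ is a standard Gaussian vector in $\mathbb R^m$.

**Theorem 2 (see Pisier (1989), Chapters 2, 3 and 5)** *There is an absolute constant $C$ with the following properties. Let $\|\cdot\|$ and $\|\cdot\|_*$ be dual norms on $\mathbb R^m$, $m\ge2$.*

1. *(Figiel and Tomczak-Jaegermann (1979); Pisier) After a suitable linear change of coordinates, $\mathbb E\|\zeta\|\cdot\mathbb E\|\zeta\|_*\le Cm\ln m$.*
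2. *(Pajor and Tomczak-Jaegermann (1986)) For $1\le r\le m$, there is a subspace $Y$ of codimension at most $r$ on which $|y|\le Cr^{-1/2}\,\mathbb E\|\zeta\|\cdot\|y\|_*$.*

The second is a Borsuk–Ulam theorem for orthonormal frames; compare Fadell and Husseini (1988).

**Theorem 3** *Let $1\le\kappa<\nu$, and let $\mathcal O$ be a product of finitely many copies of the orthogonal group $O(\nu)$. Call the first $\nu-\kappa$ rows of each factor regular. For each regular row $a$, let $E_a:\mathcal O\to\mathbb R^\kappa$ be a continuous map that changes sign when row $a$ is negated and is unchanged when any other row is negated. Then the maps $E_a$ have a common zero.*

**Proof** The quotient of $\mathcal O$ by the sign changes is a product of real flag manifolds. The maps $E_a$ define a section of the bundle consisting of $\kappa$ copies of the tautological line bundle of each regular row. Its top Stiefel–Whitney class is $\prod_a\chi_a^\kappa$, where $\chi_a$ is the first Stiefel–Whitney class of the line bundle of row $a$.

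The monomials $\chi_1^{j_1}\cdots\chi_\nu^{j_\nu}$ with $0\le j_a\le\nu-a$ form a basis of the mod 2 cohomology of each factor (Borel, 1953). By the Künneth formula, the top class is nonzero. Hence the section has a zero. ∎

### 3.1 Preliminary Lemmas

For the rest of Section 3, $m$ exceeds a sufficiently large absolute constant, and all implied constants are absolute. Put

$$L:=\ln m,\qquad\eta:=\frac{\ln L}{L}.$$

Translate $\mathcal U$ so that $b_0=0$, and choose a polytope $K$ with $\mathcal U\subset K\subset(1+1/m)\mathcal U$. By (5), its inverse symmetry $\sigma_K$ satisfies $\sigma_K\ge\sigma/(1+1/m)\ge\sigma-1$.

Let $\|\cdot\|$ be the norm with unit ball $K-K$. Since $0\in K$, we have $\|x\|\le1$ on $K$. Write $h(f)=\max_{x\in K}f^Tx$. The dual norm and the midpoint of the range of $f$ on $K$ are

$$\|f\|_*=h(f)+h(-f),\qquad \operatorname{mid}(f):=\tfrac12\bigl(h(f)-h(-f)\bigr).$$

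The function $\operatorname{mid}$ is odd and $1$-Lipschitz with respect to $\|\cdot\|_*$.

We first construct the functionals that certify the asymmetry. The starting point is the usual optimality condition for containment under homothety (see Brandenberg and König (2013)).

**Lemma 4** *There are an integer $p$ with $\sigma-1-m/L\le p\le m$, vectors $g_1,\dots,g_p$, numbers $\omega_1,\dots,\omega_p\ge0$, and points $x_1,\dots,x_p\in K$ such that*

$$\omega_i+g_i^Tx\ge0,\qquad\sum_{i=1}^p(\omega_i+g_i^Tx)\le1,\qquad\forall x\in K,\tag{9}$$

*and $|\det(g_i^Tx_j)_{i,j\le p}|\ge(4L)^{-m}$.*

**Proof** Write $K=\{x:a_i^Tx\le1\ \forall i\}$. By (5) and linear programming duality,

$$
\begin{aligned}
\sigma_K&=\min_{\theta,z}\{\theta:\ h(-a_i)+a_i^Tz\le\theta\ \ \forall i\}\\
&=\max_{\omega\ge0}\Bigl\{\sum_i\omega_ih(-a_i):\ \sum_i\omega_i=1,\ \sum_i\omega_ia_i=0\Bigr\}.
\end{aligned}
$$

A basic optimal solution has $N\le m+1$ nonzero weights. For these indices let $g_i=-\omega_ia_i$, and let $x_i$ maximize $g_i^Tx$ over $K$. The $N$ functions $\omega_i+g_i^Tx$ are nonnegative on $K$ and sum to $1$. Hence $x\mapsto\sum_i(\omega_i+g_i^Tx)x_i$ maps $K$ into itself.

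The linear part $T=\sum_ix_ig_i^T$ of this map sends $K-K$ into itself, so its eigenvalues have modulus at most $1$. Its trace is $\sigma_K$. Let $p$ count, with multiplicity, the eigenvalues of modulus at least $1/L$. Then $\sigma_K\le p+m/L$.

The $N\times N$ matrix $(g_i^Tx_j)$ has the same nonzero eigenvalues as $T$. Its $p$th compound matrix therefore has spectral radius at least $L^{-p}$. That matrix has order $\binom Np\le2^{m+1}$, so one of its entries has modulus at least $L^{-p}2^{-m-1}\ge(4L)^{-m}$. This entry is a $p\times p$ minor. Keep its rows and columns and relabel them. ∎

Put $q:=m-p$ and $G:=(g_1,\dots,g_p)$. Call $F=(f_1,\dots,f_q)$ *admissible* if $\|f_a\|_*\le1$ for all $a$. Let $\bar F$ maximize $|\det(G,F)|$ over admissible $F$, and let $M>0$ be the maximum. Empty determinants equal $1$, and empty maxima equal $0$.

The next lemma shows that a fairly large perturbation of $G$ cannot increase this maximum by much.

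**Lemma 5** *If $F$ is admissible and $\sum_i\|g_i'-g_i\|_*\le\sqrt m$, then $|\det(G',F)|\le(8e^3L)^mM$.*

**Proof** Let $\bar w_1,\dots,\bar w_q$ be the last $q$ vectors of the basis dual to $(G,\bar F)$. Let $Z=(x_1,\dots,x_p,\bar w_1,\dots,\bar w_q)$. Since $g_i^T\bar w_a=0$, the matrix $(G,\bar F)^TZ$ is block triangular, and Lemma 4 gives

$$M|\det Z|\ge(4L)^{-m}.\tag{10}$$

For any $y_1,\dots,y_q$, the maximality of $\bar F$ gives

$$|\det(y_a^T\bar w_{a'})|=\frac{|\det(G,y_1,\dots,y_q)|}{M}\le\prod_a\|y_a\|_*.\tag{11}$$

Put $\delta_i=\|g_i'-g_i\|_*$ and $r_i=\sum_j|g_i^Tx_j|$. By (9), we have $\sum_i\omega_i\le1$ and hence $\sum_i|g_i^Tx|\le2$ on $K$. Thus $\sum_ir_i\le2m$.

Expand $\det((G',F)^TZ)$ along its last $q$ columns. There are at most $2^m$ terms. Consider one in which the rows assigned to these columns include $g_i'$ exactly for $i\in I$.

In these columns we may replace $g_i'$ by $g_i'-g_i$. By (11), the $q\times q$ minor has modulus at most $\prod_{i\in I}\delta_i$. The complementary minor has the rows $g_i'$ with $i\notin I$, of Euclidean length at most $r_i+\sqrt m\,\delta_i$. It also has $|I|$ rows from $F$, of length at most $\sqrt m$. By Hadamard's inequality, the term has modulus at most

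$$\prod_{i\in I}\sqrt m\,\delta_i\prod_{i\notin I}(r_i+\sqrt m\,\delta_i)\le\exp\Bigl(\sum_i(r_i+\sqrt m\,\delta_i)\Bigr)\le e^{3m}.$$

Hence $|\det(G',F)|\,|\det Z|\le(2e^3)^m$. Divide by (10). ∎

We also need a subspace of small codimension in which sums of functionals cancel. Below, $\xi_1,\dots,\xi_q$ are independent uniform signs.

**Lemma 6** *There is a subspace $Y\subset\mathbb R^m$ of codimension at most $r:=\lceil L^6\rceil$ such that all $y_1,\dots,y_q\in Y$ with $\|y_a\|_*\le1$ satisfy*

$$\mathbb E\Bigl\|\sum_a\xi_ay_a\Bigr\|_*=O(m/L).$$

**Proof** The statement does not depend on coordinates. By Theorem 2, we may assume that $\mathbb E\|\zeta\|_*=\sqrt m$ and $\mathbb E\|\zeta\|\le C\sqrt m\,L$. We may then choose $Y$ so that $|y_a|\le R:=C^2\sqrt m/L^2$ for all $a$.

Let $W$ be the matrix with columns $y_a$. Let $P$ be the orthogonal projection of $\mathbb R^q$ onto the span of the right singular vectors of $W$ whose singular values exceed $LR$. The squares of the singular values sum to at most $mR^2$, so $\operatorname{rank}P\le m/L^2$.

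Let $\zeta'$ be a standard Gaussian vector in $\mathbb R^q$. Then

$$\mathbb E\|WP\zeta'\|_*\le\sum_a\mathbb E|(P\zeta')_a|\le\sum_a\sqrt{P_{aa}}\le\sqrt{q\operatorname{rank}P}\le m/L.$$

The Gaussian vector $W(I-P)\zeta'$ has covariance at most $L^2R^2I$. Adding an independent centered Gaussian vector and applying Jensen's inequality gives

$$\mathbb E\|W(I-P)\zeta'\|_*\le LR\,\mathbb E\|\zeta\|_*=C^2m/L.$$

Finally, $\mathbb E\|W\xi\|_*\le\sqrt{\pi/2}\ \mathbb E\|W\zeta'\|_*$, again by Jensen's inequality. ∎

### 3.2 A Balanced Basis

The following lemma is the central step. Its conclusion (b) says that the basis is nearly critical for the determinant. Conclusion (d) says that, at the same time, its last $q$ functionals nearly satisfy a prescribed system of odd equations.

**Lemma 7** *There are $\tau\in[0,L/2]$ and a basis $(G',F)$ of $\mathbb R^m$, with dual basis $(v_1,\dots,v_p,w_1,\dots,w_q)$, such that:*

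*(a) $F$ is admissible and $\sum_i\|g_i'-g_i\|_*\le e^\tau-1$.*

*(b) $e^\tau\max_i\|v_i\|+\sum_a(\|w_a\|-1)\le12\eta m$, and $\|w_a\|\ge1$ for all $a$.*

*(c) $|\det(G',F')|\le L^{6m}|\det(G',F)|$ for every admissible $F'$.*

*(d) There are $\hat f_a\in Y$ with $\|\hat f_a\|_*\le1$, $\operatorname{mid}(\hat f_a)=0$ and $\sum_a\|f_a-\hat f_a\|_*\le4m/L$.*

**Proof** We define a family of starting points, run a flow from each, and select one trajectory using Theorem 3.

1\. *Starting points.* Put

$$J=\lfloor L^2/2\rfloor,\qquad\kappa=(J+1)(r+1)\le L^8,\qquad\nu=\lceil L^9\rceil.$$

Divide $\{1,\dots,q\}$ into blocks of size $\nu$, leaving fewer than $\nu$ indices over. Call the first $\nu-\kappa$ indices of each block regular. At most $\nu+m\kappa/\nu\le2m/L$ indices are not regular.

Choose a matrix $Q\in O(\nu)$ for each block. For $a$ in that block, set

$$f_a(0)=\nu^{-1/2}\sum_{a'}Q_{aa'}\bar f_{a'},$$

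where $a'$ ranges over the block. For the leftover indices set $f_a(0)=\bar f_a$, and set $G(0)=G$. Each row of $Q$ has $\ell_1$ norm at most $\sqrt\nu$, so $F(0)$ is admissible. Moreover,

$$|\det(G(0),F(0))|\ge\nu^{-m/2}M.\tag{12}$$

2\. *The flow.* Let $H=-H$ be the vertex set of the unit ball of $\|\cdot\|_*$, so that $\|x\|=\max_{y\in H}y^Tx$. Put $\theta=m\ln(m|H|)$.

Given a basis $(G(\tau),F(\tau))$ with dual basis $(v_i,w_a)$, let $\pi_a$ be the probability distribution on $H$ proportional to $\exp(\theta y^Tw_a)$. Let $\pi$ be the probability distribution on $\{1,\dots,p\}\times H$ proportional to $\exp(\theta y^Tv_i)$. Consider the system

$$\dot f_a=\sum_{y\in H}\pi_a(y)\,y-f_a,\qquad\dot g_i=e^\tau\sum_{y\in H}\pi(i,y)\,y,\qquad0\le\tau\le L/2.\tag{13}$$

Its right-hand side is smooth on the set of bases. Along a solution, $F(\tau)$ stays admissible, because $f_a(\tau)$ is a convex combination of $f_a(0)$ and points of $H$. Furthermore,

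$$\|\dot f_a\|_*\le2,\qquad\sum_i\|g_i(\tau)-g_i\|_*\le e^\tau-1\le\sqrt m.\tag{14}$$

An average of $N$ numbers $\alpha_j$ with weights proportional to $e^{\theta\alpha_j}$ is at least $\max_j\alpha_j-(\ln N)/\theta$. For our distributions, this loss is at most $1/m$. Jacobi's formula therefore gives

$$\frac{d}{d\tau}\ln|\det(G(\tau),F(\tau))|=\sum_i\dot g_i^Tv_i+\sum_a\dot f_a^Tw_a\ge\Theta(\tau)-2,\tag{15}$$

where

$$\Theta(\tau):=e^\tau\max_i\|v_i\|+\sum_a(\|w_a\|-1).$$

Since $f_a^Tw_a=1$ and $\|f_a\|_*\le1$, we have $\|w_a\|\ge1$, and so $\Theta\ge0$. By (12) and (15),

$$|\det(G(\tau),F(\tau))|\ge m^{-1}\nu^{-m/2}M.\tag{16}$$

The solution thus stays in a compact set of bases. It exists on all of $[0,L/2]$ and depends continuously on the matrices $Q$.

3\. *Selecting a trajectory.* Negating $f_a$ negates $w_a$ and leaves the other dual vectors unchanged. Since $H=-H$, the system (13) is invariant under this operation. Hence negating row $a$ of its matrix $Q$ negates $f_a(\tau)$ for all $\tau$ and changes no other component of the solution.

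Let $\Pi:\mathbb R^m\to\mathbb R^r$ be a linear map with kernel $Y$. For each regular $a$, define

$$E_a=\bigl(\Pi f_a(j/L),\ \operatorname{mid}f_a(j/L)\bigr)_{j=0,\dots,J}\in\mathbb R^\kappa.$$

These maps satisfy the hypothesis of Theorem 3. Fix matrices $Q$ for which they all vanish. If there is no block, there is nothing to choose.

4\. *Selecting a time.* Let

$$\Gamma=\ln\bigl(m\,\nu^{m/2}(8e^3L)^m\bigr).$$

For large $m$ we have $\Gamma\le6m\ln L$. Integrating (15) and using (12) and Lemma 5 gives $\int_0^{L/2}\Theta(\tau)\,d\tau\le\Gamma$. Hence some $\tau$ satisfies $\Theta(\tau)\le2\Gamma/L\le12\eta m$.

Take $(G',F)=(G(\tau),F(\tau))$. Then (a) and (b) hold, and (c) follows from Lemma 5 and (16).

For (d), let $j=\lfloor L\tau\rfloor\le J$. Put $\hat f_a=f_a(j/L)$ for regular $a$, and $\hat f_a=0$ otherwise. By (14), each regular index contributes at most $2/L$ to the sum in (d). Each of the at most $2m/L$ other indices contributes at most $1$. ∎

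It remains to choose the signs of the basis. Cancellation among the $f_a$ will follow from (d), and cancellation among the $w_a$ from (c).

**Lemma 8** *For the basis of Lemma 7, there are signs $\xi_a$ such that*

$$\Bigl\|\sum_a\xi_af_a\Bigr\|_*+\Bigl\|\sum_a\xi_aw_a\Bigr\|=O(\sqrt\eta\,m).$$

**Proof** We bound the expectation over random signs. By Lemma 6 and Lemma 7(d), the first term has expectation $O(m/L)$.

For the second term, consider the compact set

$$\mathcal Z=\{(y^Tw_1,\dots,y^Tw_q):\ \|y\|_*\le1\}\subset\mathbb R^q.$$

Form a matrix whose rows are $l\le q$ points of $\mathcal Z$. Each $l\times l$ minor equals $\pm\det(G',F')/\det(G',F)$, where $F'$ is obtained from $F$ by replacing $l$ of its members with the corresponding vectors $y$. By Lemma 7(c), the minor has modulus at most $L^{6m}$. By the Cauchy–Binet formula, the $l$ points span a parallelepiped of volume at most $2^{m/2}L^{6m}\le L^{7m}$.

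Let $l=\lceil28\eta m\rceil$, and suppose first that $l\le q$. Choose $l$ points of $\mathcal Z$ successively, each as far as possible from the span of the preceding ones. The distances are nonincreasing, and their product is the volume of the parallelepiped. The last distance is therefore at most $L^{7m/l}\le m^{1/4}$.

Consequently, there is an orthogonal projection $P$ of rank at most $28\eta m$ with $|z-Pz|\le m^{1/4}$ on $\mathcal Z$. If $l>q$, the identity has this property. It follows that

$$\Bigl\|\sum_a\xi_aw_a\Bigr\|=\max_{z\in\mathcal Z}\xi^Tz\le\sum_a|(P\xi)_a|\,\|w_a\|+m^{3/4}.$$

Since $\mathbb E|(P\xi)_a|\le\sqrt{P_{aa}}\le1$, Lemma 7(b) bounds the expectation by

$$\sum_a\sqrt{P_{aa}}+\sum_a(\|w_a\|-1)+m^{3/4}\le\sqrt{28\eta}\,m+12\eta m+m^{3/4}=O(\sqrt\eta\,m).\qquad∎$$

### 3.3 The Main Bound

**Theorem 4** *There are absolute constants $C_0$ and $m_0$ with the following property. Let $m\ge m_0$ and $\varepsilon_m=C_0\sqrt{\ln\ln m/\ln m}$. For every convex body $\mathcal U\subset\mathbb R^m$ of symmetry $1/\sigma$, and every point of symmetry $b_0$, there is a simplex $\Sigma\supset\mathcal U$ with*

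$$\Sigma-b_0\subset\tfrac12(m-\sigma+\varepsilon_mm)(\mathcal U-\mathcal U).$$

*Consequently,*

$$\lambda(\mathcal U)\le\tfrac12(1+\sigma)(m-\sigma+\varepsilon_mm).$$

**Proof** Take the basis of Lemma 7, and replace each pair $(f_a,w_a)$ by $(\xi_af_a,\xi_aw_a)$ using the signs of Lemma 8. The conclusions of Lemma 7 are preserved. In particular, (d) gives

$$\sum_a|\operatorname{mid}f_a|\le4m/L.$$

Define the affine functions

$$\phi_i(x)=\omega_i+\|g_i'-g_i\|_*+g_i'^Tx,\qquad\psi_a(x)=\tfrac12-\operatorname{mid}f_a+f_a^Tx.$$

By (9) and Lemma 7(a), for $x\in K$ we have

$$\phi_i(x)\ge0,\qquad\sum_i\phi_i(x)\le2e^\tau,\qquad0\le\psi_a(x)\le1.$$

Put $x_0=-\sum_i\phi_i(0)v_i-\sum_a\psi_a(0)w_a$. Expanding in the dual basis gives

$$x=x_0+\sum_i\phi_i(x)v_i+\sum_a\psi_a(x)w_a,\qquad\forall x\in\mathbb R^m.\tag{17}$$

We first show that $x_0$ is short. Since $|\operatorname{mid}f_a|\le1$, Lemmas 7(b) and 8 give

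$$
\begin{aligned}
\|x_0\|&\le2e^\tau\max_i\|v_i\|+\tfrac12\Bigl\|\sum_aw_a\Bigr\|+\sum_a|\operatorname{mid}f_a|+\sum_a(\|w_a\|-1)\\
&=O(\sqrt\eta\,m).
\end{aligned}
$$

Next, let

$$R:=\max_{x\in K}\Bigl(\sum_i\phi_i(x)\|v_i\|+\sum_a\psi_a(x)\|w_a\|\Bigr).$$

The same lemmas give

$$
\begin{aligned}
R&\le2e^\tau\max_i\|v_i\|+\sum_a(\|w_a\|-1)+\frac q2+\sum_a|\operatorname{mid}f_a|+\Bigl\|\sum_af_a\Bigr\|_*\\
&\le\frac q2+O(\sqrt\eta\,m).
\end{aligned}
$$

By (17), $K$ is contained in the simplex $\Sigma$ with vertices

$$x_0,\qquad x_0+R\frac{v_i}{\|v_i\|},\qquad x_0+R\frac{w_a}{\|w_a\|}.$$

Every vertex has norm at most $\|x_0\|+R$. Finally, $q\le m-\sigma+1+m/L$ and $K-K\subset(1+1/m)(\mathcal U-\mathcal U)$. This proves the first assertion, and Lemma 1 gives the second. ∎

## 4 On the Power of the Geometric Bound

Theorems 1 and 4 together prove (4). We record two cases.

**Corollary 1** *As $m\to\infty$, the supremum of $\lambda$ over all convex bodies in $\mathbb R^m$ is $(1/8+o(1))m^2$. For $m\ge m_0$, every centrally symmetric convex body satisfies $m\le\lambda\le(1+\varepsilon_m)m$.*

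**Proof** The bound of Theorem 4 is at most $(m+1+\varepsilon_mm)^2/8$. Theorem 1 with $\sigma=\lfloor(m-1)/2\rfloor$ matches it asymptotically. For the second statement, take $\sigma=1$ and use $\lambda\ge ms$. ∎

Table 1 compares these values with those obtained from a maximum volume simplex.

| Class of sets | Bound (6) | Largest value of $\lambda$ |
|---|---|---|
| Centrally symmetric | $2m$ | $m$ |
| $\sigma=o(m)$ | $(1+\sigma)m$ | $(1+\sigma)m/2$ |
| $\sigma\sim\theta m$, with $0<\theta<1$ fixed | $\theta m^2$ | $\theta(1-\theta)m^2/2$ |
| All convex bodies | $m^2$ | $m^2/8$ |

**Table 1** The simplex dilation factor, up to factors $1+o(1)$.

We can now say how much (3) is certain to improve on the robust bound $1+\sigma$.

**Corollary 2** *(a) For $m\ge m_0$, every convex body $\mathcal U\subset\mathbb R^m_+$ of symmetry $1/\sigma$ satisfies*

$$\beta(\mathcal U)\le1+\sigma-\frac{2\sigma}{m-\sigma+2+\varepsilon_mm}.$$

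*(b) For $m\ge2$ and integer $\sigma\in[1,m]$,*

$$\beta(\mathcal V_\sigma)\ge1+\sigma-\frac{2\sigma}{m-\sigma+2},$$

*although $z_{Aff}(\mathcal V_\sigma)=z_{Adapt}(\mathcal V_\sigma)$ for every instance of (1).*

**Proof** The expression for $\beta$ is nondecreasing in $\lambda$ and in $\rho$. At $\rho=1$ it equals

$$1+\sigma-\frac{\sigma(1+\sigma)}{\lambda+\sigma}.$$

The two inequalities now follow from Theorem 4, and from Theorem 1 with Lemma 2, respectively.

For the last assertion, we use domination by a simplex, as in Ben-Tal et al. (2020). Let $(x,y(\cdot))$ be feasible for (1) on $\mathcal V_\sigma$. Since $\sigma$ is an integer, $\ell(t)=1-e^Tt$. Define

$$\hat y(t,u)=\sum_it_i\,y(e_i,0)+\ell(t)\,y(0,e).$$

This policy is affine, and its values on $\mathcal V_\sigma$ are convex combinations of values of $y$. Hence it is nonnegative, and its worst-case cost is no larger than that of $y$. It is feasible because

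$$Ax+B\hat y(t,u)\ge(t,\ell(t)e)\ge(t,u).\qquad∎$$

For $\sigma\sim m/2$, the guaranteed improvement over the robust bound is thus an additive $2+o(1)$. The estimate $\lambda\le m+2$ would have given about $m/6$. It would also have implied $\beta\le(m+2)/2$ for every set. In contrast, for $m\ge3$ and $\sigma=m-\lceil\sqrt m\rceil$, part (b) gives $\beta>m-3\sqrt m$ on a set where affine policies lose nothing.

## 5 Comparison with Arbitrary Affine Policies

The factor $\lambda$ also measures the part of $\mathcal U$ on which an affine policy can be guaranteed to match the adaptive cost. For $0<\gamma\le1$, put

$$\mathcal U(\gamma):=b_0+\gamma(\mathcal U-b_0).$$

As in Section 5 of Bertsimas and Bidkhori (2015), we now allow $\mathcal U$ to lie in an orthant of larger dimension. Here $m$ denotes the dimension of $\mathcal U$, and $\sigma$ and $\lambda$ are computed in its affine hull.

**Theorem 5** *(a) For every instance of (1) and every $\gamma\le1/\lambda(\mathcal U)$,*

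$$z_{Aff}(\mathcal U(\gamma))\le z_{Adapt}(\mathcal U).$$

*(b) For all $m\ge2$ and $\sigma\in[1,m]$, there is an instance with at most $2m+1$ covering constraints, whose uncertainty set is an $m$-dimensional polytope of symmetry $1/\sigma$, such that*

$$z_{Aff}(\mathcal U(\gamma))>z_{Adapt}(\mathcal U)\quad\text{whenever}\quad\frac1\gamma<1+\tfrac12(1+\sigma)(m-\lceil\sigma\rceil).$$

**Proof** (a) This is the argument of Bertsimas and Goyal (2012). Let $S$ satisfy (2). Interpolating an adaptive policy at the vertices of $S$ gives an affine policy that is feasible on $S$ and has no greater worst-case cost. Moreover, $\mathcal U(\gamma)\subset S$.

(b) Let $\Phi(b)$ list the at most $2m+1$ functions (7), and let $\mathcal U=\Phi(\mathcal V_\sigma)$. The map $\Phi$ is affine and injective, so it preserves the symmetry and the point of symmetry. The identity

$$(1-e^Tt)+\sum_i(1+a_i)t_i+\frac1n\sum_j\bigl(u_j+(\ell(t)-u_j)\bigr)=2$$

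provides a strictly positive vector $w$ with $w^T\Phi(b)=1$ for all $b$.

Take $A=0$, $c=0$ and $d=e$. Let the columns of $B$ be the vectors $\Phi(b^i)$, where $b^i$ ranges over the vertices of $\mathcal V_\sigma$. Multiplying $By\ge\Phi(b)$ by $w^T$ gives $e^Ty\ge1$, and equality forces $By=\Phi(b)$. Every $b\in\mathcal V_\sigma$ is a convex combination of vertices, so $z_{Adapt}(\mathcal U)=1$.

The affine problem on the polytope $\mathcal U(\gamma)$ is a feasible linear program, so its optimum is attained. Suppose that an affine policy has worst-case cost at most $1$. Then $e^Ty=1$ and $By=\Phi(b)$ at every point $\Phi(b)$ of $\mathcal U(\gamma)$. Compose this policy with $b\mapsto\Phi(b_0+\gamma(b-b_0))$. The resulting functions satisfy the hypothesis of Lemma 3, which gives the claimed restriction on $\gamma$. ∎

By Corollary 1, the largest $\gamma$ for which $z_{Aff}(\mathcal U(\gamma))\le z_{Adapt}(\mathcal U)$ holds for all instances with an $m$-dimensional uncertainty set is $(8+o(1))/m^2$. In this worst-case sense, interpolation on one well-chosen simplex is asymptotically as good as the best affine policy.

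## 6 Concluding Remarks

The simplex dilation factor is asymptotically $m$ for every centrally symmetric set, and it is $1$ for a simplex. Between these extremes it can reach $(1/8+o(1))m^2$, and it can be no larger. Thus no estimate of $\lambda$ in terms of $m$ and $s$ alone can improve the leading term of (4) while $\sigma/m$ is bounded away from $1$.

Two questions remain. The error $\varepsilon_m$ decays slowly, and (4) is not tight when $m-\sigma=O(\varepsilon_mm)$. We do not know whether $\varepsilon_mm$ can be replaced by a constant. In addition, our use of Theorem 3 is not constructive, and we do not know whether the simplex of Theorem 4 can be found efficiently.
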